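# Variables versus Inequalities in Minimum Up/Down Polytopes of the Unit Commitment Problem

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The unit commitment problem asks which generators should run in each of $T$ periods so that demand is met at least cost. Let $u^i_t\in\{0,1\}$ be the status of generator $i$ in period $t$, and say that the generator *switches* at $t\ge2$ if $u^i_t\ne u^i_{t-1}$. If its minimum up time and minimum down time both equal $L$, then any two of its switches must be at least $L$ periods apart.

For one generator, Lee et al. (2004) described the convex hull of these schedules by the alternating up/down inequalities, whose number is exponential in $L$. Rajan and Takriti (2005) added one start-up variable $v_t$ per period and showed that $O(T)$ inequalities then suffice. Apart from trivial ones, these are the turn on/off inequalities

$$\sum_{s=t-L+1}^{t}v_s\le u_t,\qquad \sum_{s=t-L+1}^{t}v_s\le 1-u_{t-L}. \tag{1}$$

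Exact formulations with $O(T)$ variables have since been found for richer models of one generator (Gentile et al., 2017; Queyranne and Wolsey, 2017). The choice of variables remains an active subject (Elgersma et al., 2026; Tian et al., 2026).

Rajan and Takriti ended by asking for stronger relaxations of the unit commitment polytope. The natural next step is to convexify several generators together with the demand constraints. For $k$ generators of unit capacity, this means studying the convex hull of

$$U^k_T(L,d)=\Big\{u\in\{0,1\}^{k\times T}\ \Big|\ \text{the switches of each }u^i\text{ are at least }L\text{ apart},\ \sum_{i=1}^k u^i_t\ge d_t\ \ \forall t\Big\}.$$

Bendotti et al. (2018) give valid inequalities and facets for polytopes of this kind. For fixed $k$, dynamic programming gives an exact formulation of polynomial size, but it uses $O(TL^{k-1})$ variables. We ask whether a few well-chosen variables can replace these, as the start-up variables suffice for one generator.

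This is a case of a general question. If a 0/1 polytope in $\mathbb R^n$ has a formulation of polynomial size, does it have one with $O(n)$ variables, or with $n^C$ variables for a universal constant $C$?

Lower bounds for extended formulations usually count inequalities (Yannakakis, 1991; Fiorini et al., 2015; Kothari et al., 2017; Aboulker et al., 2019; and, recently, arXiv:2612.14834 and arXiv:2612.35578). Such a bound does not by itself limit the number of variables when more inequalities are allowed. The closest earlier work we know is Conforti et al. (2020), where $\Omega(n)$ additional variables are shown to be necessary in polynomial-size formulations of the convex hull of two polytopes. That proof counts facets. A 0/1 polytope has only $2^{O(n\log n)}$ facets (Fleiner et al., 2000), so this count cannot give a superlinear bound for it.

In Section 2, we answer the general question negatively, with an arbitrarily sharp threshold. **For any $1<C<C'$, there are explicit 0/1 polytopes in $\mathbb R^n$ that have formulations with at most $n^{C'}$ variables and inequalities, while every formulation with at most $n^{C}$ variables has $2^{n^{\Omega(1)}}$ inequalities** (Theorem 2.7). The obstruction is a version of the turn on inequality in which the status of the generator is hidden.

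In Section 3, we show that the same happens in unit commitment. **For fixed $k\ge6$, $L\ge 2k$ and $T\ge L^4$, there is a demand vector $d$ for which every exact linear formulation of $\operatorname{conv}(U^k_T(L,d))$ with $m\le2^{\gamma L^{1/4}}$ inequalities has at least**

$$\gamma\,\frac{T\,L^{k-5}}{(\log m)^6}$$

**variables**, where $\gamma>0$ depends only on $k$ (Theorem 3.3). Among formulations of polynomial size, dynamic programming therefore uses the least possible number of variables, up to a factor $L^4$ and logarithms. Section 4 discusses the scope of these results and what remains open.

## 2 Polyhedral study

We write $[q]=\{1,\dots,q\}$, use $\mathbf 1[\cdot]$ for indicators, and take logarithms in base 2. Expectations and norms refer to uniform distributions unless stated otherwise.

A *formulation* of a polytope $P$ with $D$ variables and $m$ inequalities consists of a polyhedron $Q\subseteq\mathbb R^D$ and an affine map that sends $Q$ onto $P$. The polyhedron is described by $m$ linear inequalities and any number of equations, with arbitrary real coefficients. Faces and affine images of $P$ have formulations with the same $D$ and $m$. If $P$ has more than one point, then $m\ge2$.

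We use the factorization argument of Yannakakis (1991), keeping track of the dimension.

**Lemma 2.1.** *Suppose that $P$ has a formulation with $D$ variables and $m$ inequalities. Then there are non-negative functions $\beta_1,\dots,\beta_{m+1}$ on the vertices of $P$ such that*

*(i) the slack of every valid inequality is a non-negative combination of them;*

*(ii) they lie in a linear space $W$ of dimension at most $D+1$ that contains the constants.*

*Proof.* Choose a preimage in $Q$ for each vertex. For $r\le m$, let $\beta_r$ be the slack of inequality $r$ at this preimage, and let $\beta_{m+1}=1$. Farkas' lemma gives (i). For (ii), let $W$ be spanned by the constant function and the $D$ coordinates of the preimage. ∎

Fix an integer $c\ge2$. For the rest of this section, implied constants depend only on $c$. The *strip* with $H$ layers is the graph with nodes $(i,j)\in[c]\times[H]$, in which each *layer* $[c]\times\{j\}$ is a clique and $(i,j)$ is adjacent to $(i,j+1)$.

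Let $q\ge2$, and let $x$ assign a value $x_p\in[q]$ to each node $p$. The vector $\chi(x)$ has the coordinate $\mathbf 1[x_p=a,\ x_{p'}=a']$ for each edge $pp'$ and each $a,a'\in[q]$. We study the marginal polytope

$$M_{c,H}(q)=\operatorname{conv}\{\chi(x)\}.$$

It has $\Theta(Hq^2)$ coordinates. Every sum of functions of one value, or of two adjacent values, is an affine function of $\chi(x)$. The following upper bound is standard; see Kolman and Koutecký (2015).

**Proposition 2.2.** *$M_{c,H}(q)$ has a formulation with $O(Hq^{c+1})$ variables and inequalities.*

*Proof.* List the nodes layer by layer, in increasing order of $i$. Adjacent nodes are at most $c$ places apart. Choose the values in this order, keeping the last $c$ of them as the state. Assignments correspond to paths in an acyclic network with $O(Hq^{c+1})$ arcs, and $\chi$ is linear in the arc variables. The convex hull of the paths is the unit flow polytope. ∎

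### 2.1 Hidden turn on inequalities

If binary variables satisfy $v_j\le u_j-u_{j-1}$ for $j\in[N]$, then $\sum_jv_j\le u_N\le1$, as in (1). We distribute each status $u_j$ over the $c$ nodes of a layer, so that fewer than $c$ nodes reveal nothing about it. We use the secret sharing protocol of Goldreich et al. (1987) and, as in Ishai et al. (2007), check it by comparing pairs of views.

Consider a strip with $N$ layers and node set $V$. Each node receives a *view* from the alphabet $\Sigma=\mathbb F_2^{2c+3}$, whose size we denote by $\sigma$. Omitting the layer index, the view of node $i$ consists of the bits

$$v_i,\quad a_i,\quad b_i,\quad (y_{ih})_{h\in[c]},\quad (y'_{hi})_{h\in[c]}.$$

The sums $a=\sum_ia_i$ and $b=\sum_ib_i$ in $\mathbb F_2$ represent the status before and after the layer. Each layer has the following checks over $\mathbb F_2$:

$$v_i=v_h\qquad\forall i,h\in[c], \tag{2}$$

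$$y_{ih}+y'_{ih}=a_ib_h\qquad\forall i,h\in[c], \tag{3}$$

$$\sum_{h}(y_{ih}+y'_{hi})=(1+v_i)a_i+v_ib_i+v_i\mathbf 1[i=1]\qquad\forall i\in[c]. \tag{4}$$

Using superscripts for layers, consecutive layers have the checks

$$b_i^j=a_i^{j+1}\qquad\forall i\in[c]. \tag{5}$$

Each check involves one node or two adjacent nodes.

**Lemma 2.3.** *In one layer, fix all the bits $a_i,b_i$ and a common value $v$ of the bits $v_i$.*

*(i) The system (3),(4) has a solution $(y,y')$ if and only if $v\le b-a$ as integers.*

*(ii) Fix $i^*\in[c]$. For a uniformly random solution, the joint distribution of the views of the nodes $i\ne i^*$ depends only on $v$ and $(a_i,b_i)_{i\ne i^*}$.*

*Proof.* Given (3), the sum of the equations (4) is

$$ab=(1+v)a+vb+v. \tag{6}$$

For $v=0$ this says $a\le b$, and for $v=1$ it says $(a,b)=(0,1)$. Conversely, assume (6) and use (3) to eliminate $y'$. Then (4) becomes $\sum_h(y_{ih}+y_{hi})=\tau_i$, where $\sum_i\tau_i=0$. A solution is $y_{i1}=\tau_i$ for $i\ne1$, with all other entries zero. This proves (i).

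For (ii), take views of the other nodes that have the prescribed bits and pass all checks not involving $i^*$. Equations (3) determine $y_{i^*h}$ and $y'_{hi^*}$ for $h\ne i^*$, and leave two choices for $(y_{i^*i^*},y'_{i^*i^*})$. Equation (4) for $i^*$ follows from the others and (6). So each such choice of views has exactly two extensions. The distribution in (ii) is therefore uniform on a set defined without $a_{i^*}$ and $b_{i^*}$. ∎

For $z\in\Sigma^V$, let $\operatorname{viol}(z)$ be the number of failed checks, and define the integer

$$F(z)=1-\sum_{j=1}^Nv_1^j+2\operatorname{viol}(z).$$

A family of *tables* $f$ consists of a map $f_p:[q]\to\Sigma$ for each $p\in V$. We write $f(x)=(f_p(x_p))_{p\in V}$. For each $f$, we have the *hidden turn on inequality*

$$F(f(x))\ge0. \tag{7}$$

Its left-hand side is affine in $\chi(x)$.

**Proposition 2.4.** *We have $0\le F\le\Lambda$, where $\Lambda=9c^2N$. In particular, (7) is valid for $M_{c,H}(q)$ on any $N$ consecutive layers.*

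*Proof.* Regard $a^j$ and $b^j$ as integers. If layer $j$ passes (2)–(4), then $v_1^j\le b^j-a^j$ by Lemma 2.3. Otherwise $v_1^j\le b^j-a^j+2$. Also $b^j-a^{j+1}\le1$, and this difference is zero when (5) holds. Summing gives $\sum_jv_1^j\le b^N-a^1+2\operatorname{viol}(z)$, so $F\ge0$. The upper bound holds because there are at most $4c^2N$ checks. ∎

For $j\in[N]$, we define a distribution $\mu_j$ on $\Sigma^V$ in which the status rises in layer $j$ but no start-up is recorded. Choose independent uniform vectors $\xi^0,\dots,\xi^N\in\mathbb F_2^c$ subject to $\sum_i\xi_i^h=\mathbf 1[h\ge j]$. In layer $h$, set $v_i=0$, $a_i=\xi_i^{h-1}$ and $b_i=\xi_i^h$. Then choose a uniform solution of (3),(4), independently in each layer. These distributions have three properties.

**(P1)** Every $z$ in the support of $\mu_j$ passes all checks and has $F(z)=1$.

**(P2)** Every such $z$ can be changed into a zero of $F$ by altering layer $j$ alone. Indeed, set $v=1$ in that layer and apply Lemma 2.3(i).

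**(P3)** For $j<N$, let $\omega$ consist of the vectors $\xi^h$, $h\ne j$, and the views outside layers $j,j+1$. Then $\omega$ has the same distribution under $\mu_j$ and $\mu_{j+1}$. Given $\omega$, the views of any set of fewer than $c$ nodes also have the same distribution under both.

To see (P3), note that the two constructions differ only in the parity of $\xi^j$, which affects only layers $j,j+1$. A set of fewer than $c$ nodes omits both $(i^*,j)$ and $(i^*,j+1)$ for some $i^*$. The bits $(\xi^j_i)_{i\ne i^*}$ are uniform for either parity, so Lemma 2.3(ii) applies.

### 2.2 Formulations with few inequalities

We show that a short list of non-negative functions that generates the slacks of (7) must distinguish the distributions $\mu_j$ from one another. Let $n_0=cN$, and let $\rho_j(z)=\sigma^{n_0}\mu_j(z)$. Then $\mathbb E_f\,\rho_j(f(x))=1$ for every $x$.

Steps 1 and 2 below are standard tools from lifting theorems (Kothari et al., 2017; Göös et al., 2020; Lovett et al., 2022). Step 3 adapts the coding argument of Paturi et al. (1999).

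We also need the following inequality of Janson (1990). Let $S$ be a random subset of a finite set, whose elements are included independently. Let $A_1,\dots,A_s$ be non-empty subsets, with repetitions allowed. Put $\nu=\sum_i\Pr[A_i\subseteq S]$, and let $\bar\Delta$ be the sum of $\Pr[A_i\cup A_{i'}\subseteq S]$ over all ordered pairs with $A_i\cap A_{i'}\ne\emptyset$, including $i=i'$. Then

$$\Pr[\text{no }A_i\text{ is contained in }S]\le\exp(-\nu^2/2\bar\Delta). \tag{8}$$

By repeating sets and taking limits, we may give the sets arbitrary positive weights in $\nu$ and $\bar\Delta$.

**Lemma 2.5.** *Let $K$ be sufficiently large in terms of $c$. Let $M\ge2$, $N=\lceil K(\log M)^2\rceil$ and $q\ge KN^2$. Suppose that*

$$F(f(x))=\sum_{r=1}^M\alpha_r(f)\beta_r(x)\qquad\forall f,\ \forall x\in[q]^V,$$

*with $\alpha_r,\beta_r\ge0$. Define $g_{r,j}(f)=\mathbb E_x[\beta_r(x)\rho_j(f(x))]$. Then*

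$$\sum_{j=1}^{N-1}\mathbb E_f\sum_{r=1}^M\alpha_r(f)\,\big|g_{r,j}(f)-g_{r,j+1}(f)\big|\ \ge\ \frac12. \tag{9}$$

*Proof.* Ignore terms with $\beta_r=0$, and scale the others so that $\max\beta_r=1$. Then $\alpha_r\le\Lambda$. Put $\kappa=\lceil\log(4MN\Lambda)\rceil$. We have

$$\kappa=O(\log M\cdot\log K)=O(\sqrt N), \tag{10}$$

with constants independent of $K$. In particular $\kappa<N$ when $K$ is large.

*Step 1: decomposing each $\beta_r$.* Start with $\beta=\beta_r$, and repeat the following while $\mathbb E\beta>2^{-\kappa}$. Let $\pi$ be the probability distribution proportional to $\beta$. Choose an inclusion-maximal $I\subseteq V$ for which some $w\in[q]^I$ satisfies

$$\pi(x_I=w)\ge(2/q)^{|I|}.$$

The empty set qualifies, so this is possible. Call $(I,w)$ a *core* of $r$, and let $\pi_{I,w}$ be $\pi$ conditioned on $x_I=w$. Then set $\beta(x)=0$ for all $x$ with $x_I=w$.

Since $\pi(x_I=w)<2^\kappa q^{-|I|}$, we have $|I|<\kappa$. By maximality,

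$$\pi_{I,w}(x_J=w')\le(2/q)^{|J|}\qquad\forall J\subseteq V\setminus I,\ \forall w'\in[q]^J. \tag{11}$$

No core occurs twice, so $r$ has at most $(n_0q+1)^\kappa$ cores. Let $\beta_r^0$ be the final function $\beta$. It has mean at most $2^{-\kappa}$, and it equals $\beta_r$ at every $x$ that agrees with no core.

The *pattern* of a core under $f$ is the partial assignment $(f_p(w_p))_{p\in I}$. A partial assignment of views is *completable* if it extends to a zero of $F$. Let $\mathcal H_r$ be the set of $f$ under which no core of $r$ has a completable pattern.

*Step 2: outside a set of $f$ of probability at most $1/100$, $\alpha_r(f)>0$ implies $f\in\mathcal H_r$ for every $r$.*

Fix $r$, a core $(I,w)$ and $z\in\Sigma^V$. Apply (8) to

$$S=\{(p,a):p\notin I,\ f_p(a)=z_p\},\qquad A_x=\{(p,x_p):p\notin I\},$$

with weights $\pi_{I,w}(x)$. Each element belongs to $S$ with probability $1/\sigma$. Group the pairs $x,x'$ by the set $J\subseteq V\setminus I$ on which they agree. By (11), and since $2\sigma n_0\le q$,

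$$\frac{\bar\Delta}{\nu^2}\le\sum_{\emptyset\ne J\subseteq V\setminus I}\Big(\frac{2\sigma}q\Big)^{|J|}\le\Big(1+\frac{2\sigma}q\Big)^{n_0}-1\le\frac{4\sigma n_0}q.$$

Hence, except with probability $\exp(-q/(8\sigma n_0))$, some $x$ in the support of $\pi_{I,w}$ satisfies $f_p(x_p)=z_p$ for all $p\notin I$.

There are at most $M(n_0q+1)^\kappa\sigma^{n_0}$ choices of $r$, the core and $z$. By (10) and $N\le\sqrt q$, the logarithm of this number is $O(\sqrt q)$, with a constant independent of $K$. On the other hand, $q/(8\sigma n_0)\ge\sqrt{Kq}/(8\sigma c)$. For large $K$, the required $x$ therefore exists for all choices at once, with probability at least $99/100$.

For such an $f$, suppose that the pattern of a core of $r$ extends to a zero $z$. The corresponding $x$ has $f(x)=z$ and $\beta_r(x)>0$. Since $\alpha_r(f)\beta_r(x)\le F(z)=0$, we get $\alpha_r(f)=0$.

*Step 3: each term misses some layer.* Call layer $j$ *critical* for $(r,f)$ if the pattern of some core of $r$ extends to a point in the support of $\mu_j$. We claim that

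$$\Pr_f[f\in\mathcal H_r\text{ and all }N\text{ layers are critical}]\le\exp\Big(-\frac N{\kappa\sigma^c}\Big). \tag{12}$$

Fix an order of the layers, and reveal their tables in this order. Call layer $j$ *risky* if some core of $r$ meets layer $j$, meets no later layer, and has a pattern whose part outside layer $j$ is completable. This depends only on the tables revealed before layer $j$. When a risky layer is revealed, the whole pattern of that core becomes completable with probability at least $\sigma^{-c}$, because at most $c$ table entries have to take prescribed values.

Let $\theta=(1-\sigma^{-c})^{-1}$. Consider the process that equals zero once a fully revealed core has a completable pattern, and otherwise equals $\theta$ raised to the number of risky layers revealed so far. It is a supermartingale that starts at a value of at most 1. If $Y$ is the total number of risky layers, then

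$$\mathbb E_f\big[\mathbf 1[f\in\mathcal H_r]\,\theta^{Y}\big]\le1. \tag{13}$$

Now let $f\in\mathcal H_r$, and let the core $(I,w)$ make layer $j$ critical. By (P2), the part of its pattern outside layer $j$ is completable. The whole pattern is not, so $I$ meets layer $j$. In a uniformly random order, $j$ is the last layer met by $I$ with probability at least $1/\kappa$, and it is then risky.

If all layers are critical, the mean of $Y$ over the orders is thus at least $N/\kappa$. By convexity, the mean of $\theta^Y$ is at least $\theta^{N/\kappa}\ge\exp(N/(\kappa\sigma^c))$. Averaging (13) over the orders proves (12).

By (10), $N/\kappa=\Omega(K\log M/\log K)$. For large $K$, the sum of the probabilities (12) over all $r$ is at most $1/100$.

*Step 4: summing the terms.* Let $\mathcal B$ be the union of the exceptional events in Steps 2 and 3, so that $\Pr[\mathcal B]\le1/50$. By (P1),

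$$Z(f):=\sum_r\alpha_r(f)g_{r,1}(f)=\mathbb E_x\,\rho_1(f(x)),\qquad\text{and so}\quad \mathbb E Z=1.$$

If $x$ and $x'$ agree exactly on $J$, then $f(x)$ and $f(x')$ are equal on $J$ and independent elsewhere. Hence, for any function $\psi$ on $\Sigma^V$ and uniform $z$,

$$\mathbb E_f[\psi(f(x))\psi(f(x'))]=\mathbb E\big[(\mathbb E[\psi\mid z_J])^2\big]. \tag{14}$$

For $\psi=\rho_1$, the conditional expectation has mean 1 and lies in $[0,\sigma^{|J|}]$, so (14) is at most $\sigma^{|J|}$. Averaging over $x,x'$ gives $\mathbb EZ^2\le(1+\sigma/q)^{n_0}\le2$. By the Cauchy–Schwarz inequality, $\mathbb E[Z\,\mathbf 1_{\mathcal B}]\le1/5$.

Define $g^0_{r,j}$ like $g_{r,j}$, with $\beta_r^0$ in place of $\beta_r$. If $f\notin\mathcal B$ and $\alpha_r(f)>0$, then some layer $j$ is not critical. For this layer, $\rho_j(f(x))=0$ whenever $x$ agrees with a core of $r$, so $g_{r,j}(f)=g^0_{r,j}(f)$. Therefore

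$$g_{r,1}(f)\le\sum_{j=1}^Ng^0_{r,j}(f)+\sum_{j=1}^{N-1}|g_{r,j}(f)-g_{r,j+1}(f)|.$$

Multiply by $\alpha_r(f)$, sum over $r$, and integrate over $f\notin\mathcal B$. The left-hand side gives at least $4/5$. Since $\mathbb E_f\,g^0_{r,j}\le2^{-\kappa}$, the first sum on the right gives at most $MN\Lambda2^{-\kappa}\le1/4$. This proves (9). ∎

### 2.3 Lower bound on the number of variables

By (P3), telling $\mu_j$ from $\mu_{j+1}$ requires looking at $c$ nodes at once. We now show that this needs a space of large dimension. The norm estimate is in the spirit of the pattern matrix method (Sherstov, 2011).

**Theorem 2.6.** *For every $c\ge2$ there is $\gamma>0$ with the following property. If $M_{c,H}(q)$ has a formulation with $D$ variables and $m$ inequalities, where $(\log m)^2\le\gamma\min\{H,\sqrt q\}$, then*

$$D\ge\gamma\,\frac{Hq^c}{(\log m)^6}.$$

*Proof.* Let $M=m+1$, and take $K$ and $N$ as in Lemma 2.5. If $\gamma$ is small enough, then $N\le H$ and $q\ge KN^2$. Choose $B=\lfloor H/N\rfloor$ disjoint segments of $N$ consecutive layers, and fix the values of the remaining nodes arbitrarily. Write $x^e$ for the part of $x$ in segment $e$. By Lemma 2.1 and Proposition 2.4,

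$$F(f(x^e))=\sum_{r=1}^M\alpha_r(e,f)\beta_r(x),$$

where $\alpha_r,\beta_r\ge0$ and $\beta_r\in W$.

For each $e$, average this identity over the other segments and apply Lemma 2.5. Some term of (9), with index $j=j(e)$, is at least $1/(2N)$. Let $\epsilon_r(e,f)\in\{-1,1\}$ be the sign of the corresponding difference $g_{r,j}(f)-g_{r,j+1}(f)$, and define

$$R(e,f,x)=\sum_r\epsilon_r(e,f)\alpha_r(e,f)\beta_r(x).$$

Then $R(e,f,\cdot)\in W$, $|R(e,f,x)|\le F(f(x^e))$, and

$$\mathbb E_{f,x}\big[R(e,f,x)\,(\rho_{j(e)}-\rho_{j(e)+1})(f(x^e))\big]\ge\frac1{2N}. \tag{15}$$

*Restriction to two layers in each segment.* Call layers $j(e)$ and $j(e)+1$ of segment $e$ *inner*, and its other layers *outer*. Weighting by $\rho_j(f(x^e))$ amounts to choosing $x$ uniformly, choosing $z$ from $\mu_j$ independently, and choosing $f$ uniformly subject to $f(x^e)=z$.

Independently for each segment, sample the variable $\omega_e$ of (P3), then the outer values of $x^e$ uniformly, and then the outer tables uniformly subject to producing the views in $\omega_e$. By (P3), this sampling is the same for both terms of (15). Average (15) over $e$, and fix an outcome for which the conditional value is at least this average.

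From now on, $f$ and $x$ refer only to inner nodes, and $e$ is uniform in $[B]$. We have

$$\mathbb E_{e,f,x}\big[R(e,f,x)\,\psi_e(f(x^e))\big]\ge\frac1{2N}, \tag{16}$$

where $\psi_e=\sigma^{2c}\big(\mu_{j(e)}(\cdot\mid\omega_e)-\mu_{j(e)+1}(\cdot\mid\omega_e)\big)$ is a function of $2c$ views. All checks that involve only outer nodes pass, and there are at most $4c^2+5c$ other checks. Hence $|R|\le20c^2$.

*A norm estimate.* For a function $\phi$ of the inner values, put

$$\phi_e=\mathbb E[\phi\mid x^e],\qquad(\mathcal A\phi)(e,f)=\mathbb E_{x^e}\big[\psi_e(f(x^e))\,\phi_e(x^e)\big].$$

For $w,w'\in[q]^{2c}$, let $\Gamma_e(w,w')=\mathbb E_f[\psi_e(f(w))\psi_e(f(w'))]$. By (14) and (P3), this vanishes unless $w$ and $w'$ agree in at least $c$ places. Its absolute value is always at most $\sigma^{4c}$. For fixed $w$, a uniform $w'$ agrees with it in at least $c$ places with probability at most $4^cq^{-c}$.

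Since $\Gamma_e$ is symmetric and $2|\phi_e(w)\phi_e(w')|\le\phi_e(w)^2+\phi_e(w')^2$, it follows that

$$\mathbb E_f\,(\mathcal A\phi)(e,f)^2=\mathbb E_{w,w'}[\Gamma_e(w,w')\phi_e(w)\phi_e(w')]\le\lambda\|\phi_e\|^2,\qquad\lambda=\Big(\frac{4\sigma^4}q\Big)^c.$$

In particular $\|\mathcal A1\|^2\le\lambda$. If $\phi$ has mean zero, then the functions $\phi_e$ are its projections onto mutually orthogonal subspaces, because the segments are independent. In that case $\sum_e\|\phi_e\|^2\le\|\phi\|^2$, and so $\|\mathcal A\phi\|^2\le\lambda\|\phi\|^2/B$.

*Counting dimensions.* Restrict $W$ to the inner values, and take an orthonormal basis $\phi^{(0)}=1,\phi^{(1)},\dots,\phi^{(D')}$, where $D'\le D$. Expand $R(e,f,x)=\sum_sR_s(e,f)\phi^{(s)}(x)$. By (16) and the Cauchy–Schwarz inequality,

$$\frac1{2N}\le\sum_s\langle R_s,\mathcal A\phi^{(s)}\rangle\le\|R\|\Big(\sum_s\|\mathcal A\phi^{(s)}\|^2\Big)^{1/2}\le20c^2\sqrt{\lambda\,(1+D/B)}.$$

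Thus $1+D/B=\Omega(q^c/N^2)$, with a constant independent of $K$. Since $q^c/N^2\ge K$, taking $K$ large gives $D=\Omega(Bq^c/N^2)$. Finally, $B\ge H/(2N)$, and $N=O((\log m)^2)$ once $K$ is fixed. ∎

### 2.4 A hierarchy for the number of variables

Proposition 2.2 and Theorem 2.6 differ by one power of $q$, apart from logarithms. For a long strip, this is an arbitrarily small power of the dimension.

**Theorem 2.7.** *For all real numbers $1<C<C'$, there are $\delta>0$ and 0/1 polytopes $P\subseteq\mathbb R^n$, for infinitely many $n$, such that*

*(i) $P$ has a formulation with at most $n^{C'}$ variables and at most $n^{C'}$ inequalities;*

*(ii) every formulation of $P$ with at most $n^C$ variables has at least $2^{n^\delta}$ inequalities.*

*Proof.* Choose an integer $h\ge1$ with $(C'-C)(h+2)>2$. Let $c$ be the least integer for which $\varepsilon=h+c-C(h+2)$ is positive. Then $c\ge3$ and $h+c+1<C'(h+2)$. Take $P=M_{c,H}(q)$ with $H=q^h$, so that $n=\Theta(q^{h+2})$. Proposition 2.2 gives (i) for large $q$.

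For a formulation as in (ii), Theorem 2.6 gives either $(\log m)^2>\gamma\sqrt q$ or $(\log m)^6=\Omega(q^\varepsilon)$. In both cases $\log m\ge n^\delta$, for a suitable $\delta$ and all large $q$. ∎

## 3 Generators coupled by demand

We return to $U^k_T(L,d)$, and begin with the dynamic programming formulation.

**Proposition 3.1.** *For fixed $k$, $\operatorname{conv}(U^k_T(L,d))$ has a formulation with $O(TL^{k-1})$ variables and inequalities.*

*Proof.* The state in a period records, for each generator, its status and the number of further periods, between $0$ and $L-1$, in which it cannot switch. If all these numbers are positive, the next transition is forced, so we bypass the state with longer arcs. At most $k2^kL^{k-1}$ states remain in each period, and each has at most $2^k$ outgoing arcs. Delete the arcs along which a demand is violated. The paths that remain are the feasible schedules, and $u$ is linear in the arc variables. ∎

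For the lower bound, we use $k-1$ generators as *registers* that store values in their switching times. The last generator compares two registers by means of an alternating up inequality.

**Lemma 3.2.** *Let $k\ge4$, $L\ge2k$ and $T\ge4L^3$. Put $c=k-2$, $q=\lfloor L/k\rfloor$ and $H=\lfloor T/(4L^3)\rfloor$. There is a demand vector $d\in\{0,\dots,k-1\}^T$ such that $M_{c,H}(q)$ is an affine image of a face of $\operatorname{conv}(U^k_T(L,d))$.*

*Proof.* A *block* consists of $L$ consecutive periods, whose *positions* are $1,\dots,L$. A *round* consists of four blocks, numbered $0,1,2,3$. A *stage* consists of $cq^2$ rounds. We use $cH$ stages, which take $4c^2q^2LH\le T$ periods.

List the nodes of the strip as $p_1,\dots,p_{cH}$, as in Proposition 2.2. Assign $p_s$ to the register $i\in[c+1]$ with $i\equiv s\pmod{c+1}$. Its *lifetime* runs from the second round of stage $s$ to the end of stage $\min\{s+c,cH\}$. Successive lifetimes on one register are separated by a full round.

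We construct the face by successively setting valid inequalities to equality.

*Storing values.* Fix each register to zero outside the lifetimes of its nodes. Let $o_i=(i-1)q+1$. In each even block of a lifetime, fix $u^i=0$ at positions up to $o_i$, and $u^i=1$ at positions from $o_i+q$ on. In each odd block, fix the opposite values. Note that $o_i+q\le L$, and that different registers have disjoint sets of unfixed positions.

A generator switches at most once in a block. The register therefore switches exactly once in each block of a lifetime, at a position $o_i+x$ with $x\in[q]$. Its status at position $o_i+a$, for $0\le a\le q$, is $\mathbf 1[x\le a]$ in an even block and $\mathbf 1[x>a]$ in an odd block. So $x$ is an affine function of $u$.

If $x$ and $x'$ belong to consecutive blocks of a lifetime, the two switches are $L+x'-x$ apart. Hence $x'\ge x$ is valid on the present face, and we set it to equality. Each node $p$ now has a single value $x_p$ throughout its lifetime. Every choice of these values satisfies the minimum up/down constraints of the registers.

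*Comparing values.* For each neighbour of $p_s$ that precedes it in the list, and each pair $(a,a')\in[q-1]^2$, reserve a separate round of stage $s$ other than the first. This takes at most $c(q-1)^2<cq^2$ rounds. In such a round, both ends of the edge are stored, on different registers. Call them $p$ and $p'$, with registers $i<i'$.

Let $t$ and $t'$ be the periods at positions $o_i+a$ and $o_{i'}+a'$ of block 0. Then $t-1<t<t+1<t'$ all lie in this block. In period $t$, every register other than $i$ has a fixed status. Let $d_t$ be one more than the number of these registers that are on, and define $d_{t'}$ in the same way. All demands not defined by this rule are zero. Setting the two demand constraints to equality gives

$$u^k_t=\mathbf 1[x_p>a],\qquad u^k_{t'}=\mathbf 1[x_{p'}>a'].$$

Since $L\ge2$, the alternating up inequality $u^k_{t-1}-u^k_t+u^k_{t+1}\ge0$ is valid. We set it to equality as well. Generator $k$ switches at most once in the block, so the remaining possibilities are

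| $u^k_{t-1}$ | $u^k_t$ | $u^k_{t+1}$ | $u^k_{t'}$ |
|:-:|:-:|:-:|:-:|
| 0 | 0 | 0 | 0 |
| 0 | 0 | 0 | 1 |
| 1 | 1 | 0 | 0 |
| 0 | 1 | 1 | 1 |

Each value of $(u^k_t,u^k_{t'})$ occurs once, and in every row

$$u^k_{t+1}=u^k_t\,u^k_{t'}=\mathbf 1[x_p>a,\ x_{p'}>a']. \tag{17}$$

*The affine map.* For an edge $pp'$ and $0\le a,a'\le q$, let $G_{a,a'}=\mathbf 1[x_p>a,\ x_{p'}>a']$. If $a,a'\in[q-1]$, this is a coordinate of $u$ by (17). Otherwise it is a constant or the status of a register. The coordinates of $\chi(x)$ are

$$G_{a-1,a'-1}-G_{a,a'-1}-G_{a-1,a'}+G_{a,a'},$$

so one affine map sends every schedule on the face to its vector $\chi(x)$.

Finally, every $x$ occurs. Given $x$, let generator $k$ follow the appropriate row of the table in block 0 of each reserved round, with at most one switch. If the next round requires a different initial status, add a switch in the first period of block 2. Use no other switches. All switches are then at least $L$ apart. ∎

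**Theorem 3.3.** *For every $k\ge6$ there is $\gamma>0$ with the following property. For all $L\ge2k$ and $T\ge L^4$, there is a demand vector $d$ such that every formulation of $\operatorname{conv}(U^k_T(L,d))$ with $m\le2^{\gamma L^{1/4}}$ inequalities has at least $\gamma\,TL^{k-5}/(\log m)^6$ variables.*

*Proof.* Take $d$ from Lemma 3.2. The formulation yields one of $M_{c,H}(q)$ with the same numbers of variables and inequalities. Here $c=k-2$, $q=\Theta(L)$, $H=\Theta(T/L^3)$ and $H\ge q$, with constants depending on $k$. For small enough $\gamma$, Theorem 2.6 applies, and $Hq^c=\Theta(TL^{k-5})$. ∎

For example, take six generators and $T=L^4$. The convex hull has a formulation of size $O(T^{9/4})$. Yet for the demands above, every formulation with $O(T)$ variables has $2^{\Omega(L^{1/6})}$ inequalities.

The bound also holds for every model that projects onto $U^k_T(L,d)$, such as the one with start-up and shut-down variables. It covers spinning reserve as well. For $k+1$ generators of unit capacity, surviving any one failure means $\sum_iu^i_t\ge d_t+1$. The face on which the last generator is always on is $\operatorname{conv}(U^k_T(L,d))$.

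## 4 Conclusions

For one generator, a linear number of additional variables removes exponentially many inequalities. We have shown that this economy cannot be kept in general once six generators are convexified together with the demand constraints. In the worst case, each further generator multiplies our lower bound by a factor of order $L$, as it does the size of the dynamic program. More generally, no fixed power of the dimension bounds the number of variables needed in polynomial-size formulations of 0/1 polytopes.

These results concern exact linear formulations, which must be correct for costs that vary with the generator and the period. They are asymptotic in $L$ for fixed $k$, the demands are specially constructed, and we have not tried to make the constants useful at practical sizes. They do not rule out good approximate formulations, or the efficient separation of large classes of inequalities.

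Three questions remain. The first is the exact exponent between $L^{k-5}$ and $L^{k-1}$, and in particular whether two to five generators admit polynomial-size formulations with nearly linearly many variables. The second is whether Theorem 2.6 holds with $q^{c+1}$ in place of $q^c$. The third is whether semidefinite formulations obey a similar hierarchy.
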